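\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newcommand{\eu}{\mathrm{e}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{The Approximation Threshold of Partial-Monotone Adaptive Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Threshold of Partial-Monotone Adaptive Submodular Maximization}
\institute{}
\maketitle

\begin{abstract}
In adaptive submodular maximization, items are selected one at a time, and each selection reveals information that can guide the later ones. For a utility function with adaptive monotonicity ratio $m\in[0,1]$, Tang and Yuan obtained the approximation ratio $\rho_m=m(1-1/\eu)+(1-m)/\eu$ under a cardinality constraint and $(m+1)/10$ under a knapsack constraint. We prove that $\rho_m$ is the exact threshold of the cardinality-constrained problem for every $m$: improving it by any constant is NP-hard. We also extend the guarantee to non-uniform costs, with ratio $(1-\delta)\rho_m$ when no item costs more than a $\delta$ fraction of the budget. For arbitrary costs we give a policy with ratio $\frac13(1-\frac{1-m}{\eu})$, which raises $0.1$ to $0.21$ at $m=0$, and we show that beating $\rho_m/(1+\rho_m)$ by a constant is NP-hard.
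\end{abstract}

\section{Introduction}
We study the problem of selecting items whose states are random and become visible only after selection. The utility depends on the selected items and on the states, and a policy may use all of its past observations to choose the next item. In viral marketing, for example, an item is a customer who can be offered a free sample, and the state records whom that customer influences. Many such objectives are adaptive submodular \cite{golovin2011adaptive}. They need not be monotone, since a customer who receives a free sample no longer buys the product.

Under a cardinality constraint, a ratio of $1-1/\eu$ is achievable for adaptive monotone functions \cite{golovin2011adaptive}, and $1/\eu$ is achievable in general \cite{gotovos2015non,tang2021beyond}. Tang and Yuan \cite{tang2022partial} connected the two cases through the \emph{adaptive monotonicity ratio} $m\in[0,1]$. Their main theorem states that the adaptive random greedy policy has approximation ratio
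\[
\rho_m=m\Big(1-\frac1\eu\Big)+(1-m)\frac1\eu .
\]
For a knapsack constraint they obtained the much smaller ratio $(m+1)/10$. Two questions remain. Can a different policy beat the straight line $\rho_m$ for some $m$? And how much of $\rho_m$ can be kept when the costs are not uniform? Our results are as follows.
\begin{enumerate}
\item Under a cardinality constraint, approximation within $\rho_m+\epsilon$ is NP-hard for every $m\in[0,1]$ and every $\epsilon>0$ (Theorem~\ref{thm:card}). Together with \cite{tang2022partial}, this determines the threshold for all $m$. The hard instances have a known prior and efficiently computable marginal utilities.
\item Under a knapsack constraint in which every cost is at most a $\delta$ fraction of the budget, we achieve $(1-\delta)\rho_m$ (Theorem~\ref{thm:small}). This is optimal as $\delta\to0$.
\item Under an arbitrary knapsack constraint, we achieve $\frac13(1-\frac{1-m}{\eu})$ (Theorem~\ref{thm:knap}), which is at least $5/3$ times $(m+1)/10$ for every $m$. Approximation within $\rho_m/(1+\rho_m)+\epsilon$ is NP-hard (Theorem~\ref{thm:knaphard}). These two bounds are within a factor of $1.28$, and we do not close this gap.
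\end{enumerate}
Table~\ref{tab:summary} compares these bounds with earlier ones.

\begin{table}[t]
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|c|c|}
\hline
Source & Ratio & Hardness & Constraint & Monotonicity\\
\hline
\cite{golovin2011adaptive,feige1998} & $1-1/\eu$ & $1-1/\eu+\epsilon$ & cardinality & $m=1$\\
\cite{tang2021beyond} & $1/\eu$ & & cardinality & $m=0$\\
\cite{tang2022partial} & $\rho_m$ & & cardinality & every $m$\\
this paper & & $\rho_m+\epsilon$ & cardinality & every $m$\\
\hline
this paper & $(1-\delta)\rho_m$ & $\rho_m+\epsilon$ & knapsack, small costs & every $m$\\
\hline
\cite{amanatidis2022fast} & $1/(9+\epsilon)$ & & knapsack & $m=0$\\
\cite{tang2021beyond1} & $1/10$ & & knapsack & $m=0$\\
\cite{tang2022partial} & $(m+1)/10$ & & knapsack & every $m$\\
this paper & $\frac13(1-\frac{1-m}{\eu})$ & $\frac{\rho_m}{1+\rho_m}+\epsilon$ & knapsack & every $m$\\
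\hline
\end{tabular}
\end{center}
\caption{Earlier and new bounds. The result of \cite{amanatidis2022fast} also assumes pointwise submodularity.}
\label{tab:summary}
\end{table}

\emph{Additional related work.}
The monotonicity ratio of a set function is due to Iyer \cite{iyer2015submodular} and to Mualem and Feldman \cite{mualem2022using}. The latter proved the ratio $\rho_m$ for the random greedy algorithm of \cite{buchbinder2014}. They also gave a hardness bound that is below $1-1/\eu$ for $m$ up to about $0.56$, and they expected that linear dependence on $m$ could be improved upon. For set functions, $\rho_0$ is indeed beaten by a $0.401$-approximation \cite{buchbinder2024}, so Theorem~\ref{thm:card} separates the adaptive problem from the classical one. Our policies run in continuous time, in the spirit of measured continuous greedy \cite{feldman2011}. Poisson processes were recently used for non-adaptive submodular maximization in \cite{ganz2026,kulik2026}. Randomizing between a greedy policy and the best single item follows \cite{amanatidis2022fast,tang2021beyond1}. Our reductions use Feige's theorem \cite{feige1998} and standard XOR secret sharing.

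\section{Preliminaries}

\subsection{Items, States and Policies}
We use the model of \cite{golovin2011adaptive,tang2022partial}. There are a set $E$ of $n$ items and a finite set $O$ of states. A random \emph{realization} $\Phi:E\to O$ is drawn from a known prior, under which the states may be correlated. A \emph{partial realization} $\psi$ assigns states to a subset $\dom(\psi)\subseteq E$, and $\Phi\sim\psi$ means that $\Phi$ agrees with $\psi$ on this subset. We consider only partial realizations of positive probability.

A \emph{policy} $\pi$ selects items one at a time, sees the state of each selected item, and may stop at any point. It may use private randomness, so it is a mixture of deterministic policies. We write $E(\pi,\Phi)$ for the set it selects. The policy $\pi@\pi'$ runs $\pi$ and then runs $\pi'$ as if nothing had been observed. For a utility function $f:2^E\times O^E\to\mathbb{R}_{\ge0}$, let
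\[
f_{avg}(\pi)=\Ex[f(E(\pi,\Phi),\Phi)].
\]

\subsection{Problem Formulation}
We are given a budget $k$ and costs $0<c(e)\le k$. A policy is \emph{feasible} if it never spends more than $k$. Let $\pi^{opt}$ be a deterministic feasible policy of maximum expected utility, and let $\OPT=f_{avg}(\pi^{opt})$. A feasible policy $\pi$ has ratio $\rho$ if $f_{avg}(\pi)\ge\rho\,\OPT$.

\subsection{Additional Notations}
We write $a^+=\max\{a,0\}$. The marginal utility of $S\subseteq E$ at $\psi$ is
\[
\Delta(S\mid\psi)=\Ex[f(\dom(\psi)\cup S,\Phi)-f(\dom(\psi),\Phi)\mid\Phi\sim\psi].
\]
A value oracle query returns $\Delta(e\mid\psi)=\Delta(\{e\}\mid\psi)$.

\begin{definition}[\cite{golovin2011adaptive}]
The function $f$ is \emph{adaptive submodular} if $\Delta(e\mid\psi)\ge\Delta(e\mid\psi')$ whenever $\psi\subseteq\psi'$ and $e\notin\dom(\psi')$.
\end{definition}

\begin{definition}[\cite{tang2022partial}]
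The function $f$ is \emph{$m$-adaptive monotone} if $f_{avg}(\pi@\pi')\ge m f_{avg}(\pi)$ for all policies $\pi$ and $\pi'$, feasible or not. The largest such $m\in[0,1]$ is its \emph{adaptive monotonicity ratio}.
\end{definition}

\section{Cardinality Constraint}
In this section all costs equal one. We reduce from maximum coverage, using Feige's theorem \cite{feige1998} in the following form. The condition on the set sizes is recorded in \cite[Proposition 3.2]{ezra2023}.

\begin{proposition}\label{prop:feige}
Fix $0<\eta<1/\eu$. Given an integer $\ell$, a universe $W$, and a family $\mathcal S$ of subsets of $W$ of size $|W|/\ell$ each, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item YES: some $\ell$ sets cover $W$.
\item NO: any $\ell$ sets cover at most $(1-1/\eu+\eta)|W|$ elements.
\end{itemize}
\end{proposition}
Instances with bounded $\ell$ can be solved by enumeration. We may therefore assume that $\ell$, and hence $|W|\ge\ell$, exceeds any given constant.

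It is not enough to take a weighted sum of a hard monotone instance and a hard non-monotone one. A policy could play only the second part, and a continuation could then destroy its utility, so the sum need not be $m$-adaptive monotone. We tie the two parts together. The non-monotone part is a deck of $N$ cards, which yields about $N$ to a policy that holds a \emph{key} and only about $N/\eu$ otherwise. The key is the last of a sequence of \emph{tokens}. Tokens are handed out in proportion to coverage, and their rewards add up to about $mN/(1-m)$. All other tokens are themselves cards of the deck. Once any marginal utility becomes negative, every token contributes its full reward whether or not it has been handed out. This will give partial monotonicity.

\paragraph{Parameters.}
Fix $m<1$. We choose a small $\eta$ with $1/\eta$ an integer, and then a large integer $r$. Constants in $O(\cdot)$ depend only on $m$, and $o(\cdot)$ refers to $r\to\infty$ with $m$ and $\eta$ fixed. Let $q=r/\eta$ and $N=r^2$. Define
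\[
T(q)=0,\qquad T(z-1)=T(z)+\frac{\max\{1,T(z)\}}{z}\quad\text{for } r<z\le q .
\]
Put $\beta=T(r)$, and let $T(z)=\beta$ for all $z\le r$. For $0\le z\le q$ let
\begin{equation}\label{eq:w}
w(z)=zT(z-1)-(z+1)T(z)=
\begin{cases}(1-T(z))^+&\text{if }z>r,\\ -\beta&\text{if }z\le r.\end{cases}
\end{equation}
Thus $T$ is nonincreasing and $w$ is nondecreasing. As $z$ decreases from $q$ to $r$, the value $T(z)$ equals $\sum_{i=z+1}^q1/i$ until both exceed one. Hence $w(z)=(1-\sum_{i=z+1}^q1/i)^+$ for $z>r$. Telescoping (\ref{eq:w}) and passing to a Riemann integral gives
\begin{equation}\label{eq:sumw}
(r+1)\beta=\sum_{z>r}w(z)=q\int_{1/\eu}^1(1+\ln s)\,ds+o(q)=\frac q\eu+o(q).
\end{equation}
In particular, $\beta=1/(\eu\eta)+o(1)>1$. Let
\[
L=r+\Big\lceil\frac{mN}{(1-m)\beta}\Big\rceil,\qquad M=\beta L .
\]
For small $\eta$ and large $r$ we have
\begin{equation}\label{eq:M}
L=O(\eta N)<N,\qquad M=\frac{mN}{1-m}+o(N),\qquad M\ge m(M+N+1).
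\end{equation}
None of these numbers depends on the coverage instance. We assume that $\ell\ge N/\eta$ and $\ell\ge2(\beta+1)L$.

\paragraph{The deck.}
There are $N$ cards and one key. Fix $L-1$ cards $t_1,\dots,t_{L-1}$ and let $t_L$ be the key. These are the tokens, and the other cards are \emph{free}. A random \emph{arrangement} is drawn as follows. A uniformly random set of $q$ cards is colored red, and the others are white. A \emph{list} starts with the key and continues with the white cards in uniformly random order. Each white card is \emph{marked} independently with probability $\theta=1/(\beta+1)$. The key is unmarked.

Let $X$ be a set of cards, possibly together with the key.
\begin{itemize}
\item The \emph{pointer} is the first unmarked entry of the list outside $X$, if there is one.
\item A white card outside $X$ is \emph{exposed} if it precedes the pointer or if there is no pointer.
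\item A card outside $X$ is \emph{hidden} if it is neither exposed nor the pointer. We write $y$ and $z$ for the numbers of white and red hidden cards.
\end{itemize}
The value of the deck is
\[
H(X)=\beta\cdot\#\{\text{exposed cards}\}+T(z)\cdot\big(y+z+\mathbf 1[\text{there is a pointer}]\big).
\]
Note that $H\ge0$ and $H(\emptyset)=0$. If the key is outside $X$, then it is the pointer and every card outside $X$ is hidden.

The \emph{view} of $X$ consists of $X$, the colors of its cards, and the list with its marks up to and including the pointer (the whole list if there is no pointer). It determines $y$, $z$ and $H(X)$. It also determines the view of every subset of $X$, because the pointer only moves forward as $X$ grows. By the symmetry of the arrangement we have the following property.
\begin{itemize}
\item[(P)] Given the view, the red hidden cards form a uniformly random $z$-subset of the hidden cards. The white hidden cards are in uniformly random order and are marked independently with probability $\theta$.
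\end{itemize}

\paragraph{The instance.}
The items are the free cards and the sets in $\mathcal S$, and the budget is $k=\ell+N$. Each element of $W$ is \emph{gold} with probability $\alpha=(1+\eta)L/|W|$, independently of the other elements and of the arrangement. For a collection $D$ of free cards and elements, let
\[
j(D)=\min\{L,|D\cap W|\},\qquad X(D)=(D\setminus W)\cup\{t_1,\dots,t_{j(D)}\}.
\]
For a set $S$ of items, let $D_S$ consist of the free cards in $S$ and the gold elements covered by $S$. With $j=j(D_S)$ and $X=X(D_S)$, the utility is
\[
f(S,\Phi)=\eta N+\beta j+H(X).
\]

To define the states, encode views as bit strings of a fixed length. For every nonempty $D$ with $|D\cap W|\le L$, give each member of $D$ a \emph{share}. These shares are uniformly random strings subject to their XOR being the view of $X(D)$, and they are drawn independently for different $D$. The state of a free card consists of all its shares. The state of a set lists its gold elements together with all their shares. On realizations of probability zero we let $f=0$.

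\begin{theorem}\label{thm:card}
Fix $m\in[0,1]$ and $\epsilon>0$. Among cardinality-constrained instances in which $f$ is adaptive submodular and $m$-adaptive monotone, it is NP-hard to distinguish $\OPT\ge1-\epsilon$ from $\OPT\le\rho_m+\epsilon$. This holds even if $f(\emptyset,\cdot)\le\epsilon$ and $0\le\Delta(e\mid\emptyset)\le\epsilon^2$ for all $e$. Moreover, no randomized polynomial-time policy has ratio $\rho_m+\epsilon$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{theorem}

\emph{Proof:} For $m=1$, take the deterministic instance whose items are the sets, whose budget is $\ell$, and whose utility is the covered fraction of $W$. The claim is then Proposition~\ref{prop:feige}. For $m<1$ we analyze the instance above in five lemmas. The first says that the states reveal exactly what is intended.

\begin{lemma}\label{lem:info}
The states of the items in $S$ determine which covered elements are gold and the view of $X(D_S)$. Conditional on these two pieces of information, they are independent of the arrangement and of the gold status of the uncovered elements.
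\end{lemma}
\emph{Proof:} Fix the arrangement and the gold elements. The states show the covered gold elements and the shares held by the members of $D_S$. If $D\not\subseteq D_S$, the visible shares for $D$ are independent uniform strings. If $D\subseteq D_S$, they are uniform subject to their XOR being the view of $X(D)$. That view is a function of the view of $X(D_S)$, since $X(D)\subseteq X(D_S)$. So the distribution of the states depends only on the stated information.

If $D_S\neq\emptyset$, then some nonempty $D\subseteq D_S$ with $|D\cap W|\le L$ has $X(D)=X(D_S)$, so the view can be recovered. If $D_S=\emptyset$, the view is the same for all arrangements. $\Box$

For $t\notin X$, let $\mu(t\mid X)$ be the expectation of $H(X\cup\{t\})-H(X)$ given the view of $X$. Define
\[
u(y,z)=-T(z)+(\beta-T(z))\sum_{i=1}^y\theta^i,\qquad
\bar w(z)=w(z)-\big(T(z-1)-T(z)\big).
\]

\begin{lemma}\label{lem:deck}
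We have
\[
\mu(t\mid X)=\begin{cases}
w(z)&\text{if $t$ is hidden and there is a pointer,}\\
\bar w(z)&\text{if $t$ is hidden and there is no pointer,}\\
u(y,z)&\text{if $t$ is the pointer,}\\
-\beta&\text{if $t$ is exposed.}
\end{cases}
\]
The functions $w$, $\bar w$ and $u$ are nondecreasing in each argument, and
\begin{equation}\label{eq:order}
-\beta\le u(y,z)\le w(z)\le1,\qquad-\beta\le\bar w(z)\le w(z).
\end{equation}
For every arrangement, $\mu(t\mid X)\ge\mu(t\mid X')$ whenever $X\subseteq X'$ and $t\notin X'$.
\end{lemma}
\emph{Proof:} Adding a hidden card changes neither the pointer nor the exposed cards. By (P) the card is red with probability $z/(y+z)$. If there is a pointer, the expected change of $H$ is therefore
\[
zT(z-1)+yT(z)-(y+z+1)T(z)=w(z).
\]
If there is none, then $y=0$ and the change is $(z-1)T(z-1)-zT(z)=\bar w(z)$.

Adding the pointer removes its contribution $T(z)$ and exposes the initial run of marked cards among the $y$ white hidden cards. The contribution of each of these rises from $T(z)$ to $\beta$. By (P) the run has expected length $\sum_{i=1}^y\theta^i$, which gives $u(y,z)$. Adding an exposed card only removes its contribution $\beta$.

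For $z\le r$ all three functions equal $-\beta$. For $z>r$, the bound $\sum_{i\ge1}\theta^i=1/\beta$ gives $-\beta\le u(y,z)\le1-T(z)\le w(z)$. Also $\bar w(z)=w(z)-\max\{1,T(z)\}/z$ lies in $[-\beta,w(z)]$. This proves (\ref{eq:order}). Monotonicity follows from these formulas, since $T$ is nonincreasing, $T\le\beta$ and $\beta>1$.

Finally, $y$ and $z$ do not increase as $X$ grows. As long as $t$ stays outside $X$, an exposed $t$ stays exposed and a pointer $t$ stays the pointer. If there is no pointer, then none appears later and a hidden $t$ stays hidden. So $t$ can change its case only by leaving the first one, and (\ref{eq:order}) gives the last claim. $\Box$

\begin{lemma}\label{lem:sub}
The function $f$ is adaptive submodular, and $0\le\Delta(e\mid\emptyset)\le1$ for every item $e$.
\end{lemma}
\emph{Proof:} By Lemma~\ref{lem:info}, the marginal utility of a free card $t$ is $\mu(t\mid X)$. By Lemma~\ref{lem:deck}, it starts at $w(q)=1$ and never increases.

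Now consider a set $s$ that has $d$ uncovered elements at $\psi$. The number of gold elements among them has distribution $\mathrm{Bin}(d,\alpha)$ and is independent of the arrangement. Hence
\[
\Delta(s\mid\psi)=\sum_{i\ge1}\Pr[\mathrm{Bin}(d,\alpha)\ge i]\cdot a_i ,
\]
where $a_i$ is the expected gain from the $i$-th next token. Let $(y_i,z_i)$ be the content of an urn with $y$ white and $z$ red balls after $i-1$ random draws without replacement. By (P) and Lemma~\ref{lem:deck},
\[
a_i=\begin{cases}
\beta+\Ex[w(z_i)]&\text{if }j+i<L,\\
\beta+\Ex[u(y_i,z_i)]&\text{if }j+i=L,\\
0&\text{if }j+i>L.
\end{cases}
\]
By (\ref{eq:order}) we have $0\le a_i\le\beta+1$, so $0\le\Delta(s\mid\emptyset)\le(\beta+1)\alpha|W|/\ell\le1$.

Let $\psi'\supseteq\psi$, and use primes for its quantities. Then $d'\le d$, $j'\ge j$, $y'\le y$ and $z'\le z$. It suffices to show that $a_i'\le a_i$ for all $i$. This is clear if $j'+i>L$. Otherwise regard the primed urn as a subset of the unprimed one, order the larger urn uniformly at random, and use the induced order on the smaller one. A ball that is not among the first $i-1$ of the smaller urn is not among the first $i-1$ of the larger urn. So $y_i'\le y_i$ and $z_i'\le z_i$ under this coupling. Since $w$ and $u$ are nondecreasing and $u\le w$, we get $a_i'\le a_i$. $\Box$

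For the next two lemmas we split a run of an arbitrary policy $\pi$ into \emph{steps}, each of which adds one card or the key to $X$. When a set is selected, we first reveal its gold elements. We then add the new tokens one at a time, revealing the new view after each. Shares are always revealed last. By Lemma~\ref{lem:info}, conditioning the arrangement on everything revealed before a step is the same as conditioning it on the current view. So the conditional expected change of $H$ in step $i$ is the value given by Lemma~\ref{lem:deck}, which we call $\mu_i$. Define
\[
G(\pi)=\beta j+\sum_i\mu_i^+,
\]
where $j$ is taken at the end of the run. There are at most $N+1$ steps, so
\begin{equation}\label{eq:G}
G(\pi)\le M+N+1,\qquad f_{avg}(\pi)\le\eta N+\Ex[G(\pi)].
\end{equation}
Call a step \emph{early} if it adds a card while the key is outside $X$. An early step has $\mu_i=w(z)$ for the current $z$.

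\begin{lemma}\label{lem:mono}
For large $r$, the function $f$ is $m$-adaptive monotone.
\end{lemma}
\emph{Proof:} Consider any policy. Let $Y$ be the sum, over the early steps $i$, of the change of $H$ minus $\mu_i$. An early step changes $H$ by $-T(z)$ if the card is white, and by $(y+z)(T(z-1)-T(z))-T(z)$ if it is red. These changes are at most $\beta$ and $N\beta/r=\beta r$ in absolute value, respectively. Martingale differences are orthogonal, and at most $q$ cards are red, so
\[
\Ex[Y^2]\le N\beta^2+q\beta^2r^2=o(N^2).
\]
Hence for large $r$ we have $\Ex|Y|\le(1-m)\eta N$ for all policies.

We claim that every run ends with
\begin{equation}\label{eq:path}
\beta j+H(X)\ge mG-|Y|.
\end{equation}
By (\ref{eq:M}) and (\ref{eq:G}) we have $M\ge mG$. There are three cases for the final values of $j$ and $z$.
\begin{itemize}
\item If $j=L$, then $\beta j=M$.
\item If $j<L$ and $z\le r$, then each of the $L-j$ tokens outside $X$ contributes $T(z)=\beta$ to $H(X)$. So $\beta j+H(X)\ge M$.
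\item If $j<L$ and $z>r$, then every step was early and had $\mu_i\ge0$. So $\beta j+H(X)=G+Y$.
\end{itemize}
This proves (\ref{eq:path}). Continuing a run cannot decrease $G$. Applying (\ref{eq:path}) to $\pi@\pi'$ and (\ref{eq:G}) to $\pi$ therefore gives
\[
f_{avg}(\pi@\pi')\ge m\eta N+m\,\Ex[G(\pi@\pi')]\ge m\big(\eta N+\Ex[G(\pi)]\big)\ge mf_{avg}(\pi).\quad\Box
\]

\begin{lemma}\label{lem:gap}
For large $r$, we have $\OPT\ge(1-O(\eta))(M+N)$ in the YES case and $\OPT\le(\rho_m+O(\eta))(M+N)$ in the NO case.
\end{lemma}
\emph{Proof:} In the YES case, select $\ell$ sets that cover $W$. The number of gold elements is binomial with mean $(1+\eta)L$, and $L\ge r$. By Chebyshev's inequality, $j=L$ with probability $1-o(1)$, and this event is independent of the arrangement. When it occurs, all tokens are in $X$, so any pointer is a free card. Select the pointer repeatedly until there is none, which uses at most $N$ further items. No marked free card is selected, so all of them end up exposed. As there are at least $N-L-q$ free white cards,
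\[
\OPT\ge(1-o(1))\big(M+\beta\theta(N-L-q)\big)\ge(1-O(\eta))(M+N).
\]
Here we used $\beta\theta=1-O(\eta)$, $L=O(\eta N)$ and $q=o(N)$.

In the NO case, consider any feasible policy. It selects at most $k\le(1+\eta)\ell$ sets. By averaging over subfamilies of size $\ell$, they cover at most $(1+\eta)(1-1/\eu+\eta)|W|$ elements. Each newly covered element is gold with probability $\alpha$, independently of the past. So $j$ is stochastically dominated by a binomial variable with mean $(1-1/\eu+O(\eta))L$. It follows that
\[
\Ex[\beta j]\le(1-1/\eu+O(\eta))M,\qquad\Pr[j=L]=o(1).
\]
Steps that are not early occur only if $j=L$, so they contribute $o(N)$ to $\Ex[G]$.

By (P), the colors seen in the early steps are draws without replacement from an urn with $N$ balls, $q$ of them red. Continue drawing until the urn is empty. For each $z\ge1$, the expected number of draws made while exactly $z$ red balls remain is $(N+1)/(q+1)$. By (\ref{eq:sumw}), the early steps contribute at most
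\[
\frac{N+1}{q+1}\sum_{z>r}w(z)=\frac N\eu+o(N)
\]
to $\Ex[G]$. Now (\ref{eq:G}) and (\ref{eq:M}) give
\[
\OPT\le(1-1/\eu)M+N/\eu+O(\eta N)\le(\rho_m+O(\eta))(M+N).\quad\Box
\]

To finish the proof of the theorem, divide $f$ by $M+N$, and take $\eta$ small and then $r$ large. Lemmas~\ref{lem:sub}--\ref{lem:gap} give the stated properties and the gap.

The deck has constant size and there are polynomially many collections $D$, so states have polynomial length. The prior can be sampled efficiently. The utility, the probability of a partial realization, and the marginal utilities can all be computed in polynomial time, by the proofs of Lemmas~\ref{lem:info} and~\ref{lem:sub}. Since $f$ is bounded by a constant, the expected utility of a polynomial-time policy can be estimated to any constant accuracy by simulation. A policy with ratio $\rho_m+\epsilon$ would thus distinguish the two cases for the instances built with $\epsilon/4$ in place of $\epsilon$. $\Box$

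\section{Knapsack Constraint}
We now allow general costs, rescaled so that the budget is $1$. Let $\delta=\max_ec(e)$ and $v=\max_e\Delta(e\mid\emptyset)^+$. At a partial realization $\psi$, let $b$ be the remaining budget and let $F=\{e\notin\dom(\psi):c(e)\le b\}$. Let $\lambda$ be an optimal solution of the fractional knapsack problem
\begin{equation}\label{eq:LP}
K(\psi)=\max\Big\{\sum_e\lambda_e\Delta(e\mid\psi):\ \sum_e\lambda_ec(e)\le1,\ \lambda\in[0,1]^{E\setminus\dom(\psi)}\Big\}.
\end{equation}
This problem uses the full budget and all unselected items, including those outside $F$.

A \emph{Clocked Greedy Policy} (Algorithm~\ref{alg:clock}) runs in continuous time and keeps a clock $x\ge0$. It is specified by an initial value $x_0$ and by a rule that gives the value $x_e\in[0,x]$ to which the clock drops if $e\in F$ is selected. Between selections the clock follows
\begin{equation}\label{eq:flow}
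\dot x=-(1+x)+\sum_{e\in F}\lambda_e(x-x_e).
\end{equation}

\begin{algorithm}[t]
\caption{Clocked Greedy Policy}
\label{alg:clock}
\begin{algorithmic}[1]
\STATE $\psi\leftarrow\emptyset$; $b\leftarrow1$; $x\leftarrow x_0$.
\WHILE{$x>0$}
\STATE compute $F$ and an optimal solution $\lambda$ of (\ref{eq:LP});
\STATE let $x$ follow (\ref{eq:flow}) while each $e\in F$ rings at the current rate $\lambda_e\frac{1+x_e}{1+x}$, until an item rings or $x=0$;
\IF{item $e$ rings}
\STATE select $e$; $\psi\leftarrow\psi\cup\{(e,\Phi(e))\}$; $x\leftarrow x_e$; $b\leftarrow b-c(e)$;
\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

We use the following policies.
\begin{itemize}
\item $\pi^1$ selects one item $e$ with $\Delta(e\mid\emptyset)=v$, or nothing if $v=0$.
\item $\pi^2$ is the clocked policy with $x_0=1$ and $x_e=x(1-c(e)/b)$.
\item $\pi^{cg}$, our policy for general costs, runs $\pi^1$ with probability $1/3$ and $\pi^2$ otherwise.
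\item $\pi^{sc}$, our policy for small costs, is the clocked policy with $x_0=\eu^{1-\delta}-1$ and $x_e=((1+x)\eu^{-c(e)}-1)^+$.
\end{itemize}
All four are feasible, make $O(n^2)$ value oracle queries, and do not need to know $m$. For both rules, (\ref{eq:flow}) is piecewise linear in $x$ and can be solved in closed form. Rings can be generated by proposing $e$ at rate $\lambda_e$ and accepting with probability $(1+x_e)/(1+x)\ge1/\eu$. So the expected number of arithmetic operations is polynomial. We assume exact real arithmetic. Finite precision costs an arbitrarily small fraction of $\OPT$, because every selected item has marginal utility in $[0,v]$ and $v\le\OPT$.

The analysis rests on three lemmas. Let $A^*=E(\pi^{opt},\Phi)$ and define
\begin{align*}
V(\psi)&=\Ex[f(\dom(\psi),\Phi)\mid\Phi\sim\psi],\\
h(\psi)&=\Ex[f(\dom(\psi)\cup A^*,\Phi)\mid\Phi\sim\psi],\\
Z(\psi)&=\min_{\pi'}\Ex[f(\dom(\psi)\cup A^*\cup E(\pi',\Phi),\Phi)\mid\Phi\sim\psi],
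\end{align*}
where the minimum is over all policies. For $e\notin\dom(\psi)$, let $\psi+e$ be the random extension of $\psi$ by the state of $e$, and let $d_e=h(\psi)-\Ex[h(\psi+e)]$.

Part (iii) of the next lemma is standard \cite{golovin2011adaptive}, and part (iv) adapts an argument from \cite{tang2021beyond,tang2022partial}. We need $Z$ because the monotonicity ratio constrains only unconditional expectations, whereas our clock depends on the observations.

\begin{lemma}\label{lem:basic}
If $f$ is adaptive submodular and $m$-adaptive monotone, then
\begin{enumerate}
\item[(i)] $h(\emptyset)=\OPT$ and $Z(\emptyset)\ge m\,\OPT$;
\item[(ii)] $\Ex[Z(\psi+e)]\ge Z(\psi)$;
\item[(iii)] $h(\psi)-V(\psi)\le K(\psi)$;
\item[(iv)] $\sum_ed_e^+\le h(\psi)-Z(\psi)$.
\end{enumerate}
\end{lemma}
\emph{Proof:} Part (i) holds because $Z(\emptyset)=\min_{\pi'}f_{avg}(\pi^{opt}@\pi')$. For (ii), one candidate in the minimum defining $Z(\psi)$ selects $e$ and then runs the minimizer for the resulting $\psi+e$.

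For (iii), run $\pi^{opt}$ afresh after observing $\psi$. Whenever it selects an item $e\notin\dom(\psi)$, the accumulated observation contains $\psi$, so the conditional expected gain is at most $\Delta(e\mid\psi)$. Hence
\[
h(\psi)-V(\psi)\le\sum_{e\notin\dom(\psi)}\Pr[e\in A^*\mid\Phi\sim\psi]\,\Delta(e\mid\psi).
\]
These probabilities are feasible for (\ref{eq:LP}).

For (iv), condition on $\Phi\sim\psi$ and let $\Psi'$ be the union of $\psi$ with the final observation of $\pi^{opt}$. Since $\pi^{opt}$ is deterministic, the events $\Psi'=\psi'$ and $\Phi\sim\psi'$ coincide for every possible value $\psi'$. Thus $-d_e=\Ex[\Delta(e\mid\Psi')]$. For $S=\{e:d_e>0\}$, adaptive submodularity gives
\[
-\sum_{e\in S}d_e\ge\Ex[\Delta(S\mid\Psi')]\ge Z(\psi)-h(\psi).
\]
The last inequality holds because selecting $S$ is a policy. $\Box$

For a function $\varphi$ of the state $(\psi,x)$, let $\dot\varphi$ be its time derivative along (\ref{eq:flow}), let $\varphi_e$ be its expected value just after selecting $e$, and let $\varphi_0$ be its initial value. Define
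\[
\cD\varphi=\dot\varphi+\sum_{e\in F}\lambda_e(\varphi_e-\varphi).
\]
In this notation, (\ref{eq:flow}) says that $\cD x=-(1+x)$.

\begin{lemma}\label{lem:potential}
Let $f$ be adaptive submodular and $m$-adaptive monotone, and consider a clocked policy that stops within bounded time. Let $g$ and $\zeta$ be functions of $(b,x)$ that, on the reachable states, are bounded, are continuously differentiable in $x$, and satisfy $0\le g\le x$ and $\zeta\ge0$. Let $\bar g=\max_{e\in F}g_e$, with $\bar g=0$ if $F=\emptyset$. Suppose that in every reachable state with $x>0$,
\begin{equation}\label{eq:cond}
\cD g+g-\bar g\ge-1\qquad\text{and}\qquad-(\cD\zeta+\zeta)\ge\sum_{e\notin F}\lambda_e .
\end{equation}
Then the policy $\pi$ satisfies
\[
(1+x_0)f_{avg}(\pi)+\zeta_0v\ge\big(mx_0+(1-m)g_0\big)\OPT.
\]
\end{lemma}
\emph{Proof:} Let $Q=V+(x-g)Z+gh-\zeta v$. We show that $Q/(1+x)$ is a submartingale. Its expected rate of change is
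\begin{align*}
&\frac{\dot Q}{1+x}-\frac{\dot x\,Q}{(1+x)^2}+\sum_{e\in F}\lambda_e\frac{1+x_e}{1+x}\Big(\frac{Q_e}{1+x_e}-\frac Q{1+x}\Big)\\
&\qquad=\frac{\cD Q}{1+x}-\frac{Q\,\cD x}{(1+x)^2}=\frac{\cD Q+Q}{1+x}.
\end{align*}
The values $x_e$ and $g_e$ do not depend on the state of $e$. Therefore
\begin{align*}
\cD V&=\sum_{e\in F}\lambda_e\Delta(e\mid\psi)\ge K-v\sum_{e\notin F}\lambda_e,\\
\cD\big((x-g)Z\big)&\ge Z\,(\cD x-\cD g),\\
\cD(gh)&=h\,\cD g-\sum_{e\in F}\lambda_eg_ed_e\ge h\,\cD g-\bar g\,(h-Z).
\end{align*}
The first line uses $\Delta(e\mid\psi)\le v$. The second uses $x_e\ge g_e$ and Lemma~\ref{lem:basic}(ii). The third uses $0\le\lambda_eg_e\le\bar g$ and Lemma~\ref{lem:basic}(iv). We add these bounds, use the second condition in (\ref{eq:cond}) to drop the terms containing $v$, and then use the first condition together with $h\ge Z$:
\begin{align*}
\cD Q+Q&\ge K+V+(\cD x+x)Z+(\cD g+g-\bar g)(h-Z)\\
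&\ge K+V-Z-(h-Z)\ \ge\ 0.
\end{align*}
The last inequality is Lemma~\ref{lem:basic}(iii).

The process has bounded rates, at most $n$ jumps and bounded duration. By Dynkin's formula, the expected final value of $Q/(1+x)$ is at least $Q_0/(1+x_0)$. At the end $x=g=0$, so the final value is at most $V$, whose expectation is $f_{avg}(\pi)$. Finally, Lemma~\ref{lem:basic}(i) and $V\ge0$ give $Q_0\ge(m(x_0-g_0)+g_0)\OPT-\zeta_0v$. $\Box$

\begin{lemma}\label{lem:pi2}
If $f$ is adaptive submodular and $m$-adaptive monotone, then
\[
2f_{avg}(\pi^2)+v\ge\Big(1-\frac{1-m}{\eu}\Big)\OPT .
\]
\end{lemma}
\emph{Proof:} Let $\zeta=x/b$, with $\zeta=0$ if $b=0$ (in which case $x=0$). Let $\sigma=\sum_{e\in F}\lambda_ec(e)\le1$. A selection leaves $\zeta$ unchanged unless it exhausts the budget, and (\ref{eq:flow}) gives
\[
\dot\zeta=-\zeta-\frac{1-\zeta\sigma}{b}.
\]
This is at most $-1$ whenever $\zeta\le1$. So $\zeta$ decreases from $\zeta_0=1$, and the policy stops by time $1$. Unselected items outside $F$ cost more than $b$, so
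\[
-(\cD\zeta+\zeta)\ge\frac{1-\zeta\sigma}{b}\ge\frac{1-\sigma}{b}\ge\sum_{e\notin F}\lambda_e .
\]
This is the second condition in (\ref{eq:cond}).

For the first condition, let $g=0$ if $b=0$, and otherwise let
\[
I(\zeta,b)=\int_0^\zeta\frac{ds}{1-s+sb},\qquad\gamma=1-\eu^{-I},\qquad g=b\gamma .
\]
Writing primes for derivatives in $\zeta$, we have
\[
\gamma'=\frac{1-\gamma}{1-\zeta+\zeta b},\qquad\gamma''=-\frac{b(1-\gamma)}{(1-\zeta+\zeta b)^2}\le0 .
\]
At $\zeta=0$ we have $\gamma=0$ and $\gamma'=1$. Concavity then gives $\zeta\gamma'\le\gamma\le\zeta$, and in particular $0\le g\le x$.

Now fix $\zeta$ and vary $b$. The function $\gamma$ is nonincreasing in $b$, so $g_e\ge(b-c(e))\gamma=g-c(e)\gamma$. The product $bI$ is nondecreasing in $b$, and hence so is $g=\int_0^{bI}\eu^{-t/b}\,dt$. Thus $\bar g\le g$. Moreover,
\[
\dot g=b\gamma'\dot\zeta=-\gamma'(1+\zeta b-\zeta\sigma)=-(1-\gamma)-(1-\sigma)\zeta\gamma'.
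\]
It follows that
\[
\cD g\ge\dot g-\sigma\gamma=-1+(1-\sigma)(\gamma-\zeta\gamma')\ge-1 .
\]
Lemma~\ref{lem:potential} now applies with $x_0=\zeta_0=1$ and $g_0=1-1/\eu$. $\Box$

These lemmas yield our two guarantees.

\begin{theorem}\label{thm:knap}
If $f$ is adaptive submodular and $m$-adaptive monotone, then $f_{avg}(\pi^{cg})\ge\frac13\big(1-\frac{1-m}{\eu}\big)\OPT$.
\end{theorem}
\emph{Proof:} Since $f\ge0$, we have $f_{avg}(\pi^1)\ge v$. So $f_{avg}(\pi^{cg})\ge\frac13(2f_{avg}(\pi^2)+v)$, and Lemma~\ref{lem:pi2} completes the proof. $\Box$

\begin{theorem}\label{thm:small}
If $f$ is adaptive submodular and $m$-adaptive monotone, and the largest cost is a $\delta$ fraction of the budget, then $f_{avg}(\pi^{sc})\ge(1-\delta)\rho_m\,\OPT$.
\end{theorem}
\emph{Proof:} Let $\tau=\ln(1+x)$, so that $\tau_0=1-\delta$. Selecting $e$ lowers $\tau$ by $a_e=\min\{\tau,c(e)\}$. By (\ref{eq:flow}),
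\[
\dot\tau=-1+\sum_{e\in F}\lambda_e(1-\eu^{-a_e})\le-1+\max_e\frac{1-\eu^{-c(e)}}{c(e)}<0 .
\]
So the policy stops within bounded time, and $b\ge\tau+\delta$ holds as long as $\tau>0$. Thus $F$ contains all unselected items, and we may take $\zeta=0$. Since $a-1+\eu^{-a}\le a^2/2$ and $\sum_e\lambda_ea_e\le1$,
\begin{equation}\label{eq:tau}
\cD\tau=-1-\sum_e\lambda_e(a_e-1+\eu^{-a_e})\ge-1-\tfrac12\max_ea_e\ge-1-\frac\delta2 .
\end{equation}
Hence $g=\tau/(1+\delta/2)$ satisfies $\bar g\le g\le x$ and $\cD g\ge-1$. Lemma~\ref{lem:potential} gives
\[
f_{avg}(\pi^{sc})\ge\Big(m\big(1-\eu^{-(1-\delta)}\big)+(1-m)\frac{(1-\delta)\eu^{\delta-1}}{1+\delta/2}\Big)\OPT .
\]
The claim follows from $1-\eu^{-(1-\delta)}\ge(1-\delta)(1-1/\eu)$ and $\eu^\delta\ge1+\delta/2$. $\Box$

For a cardinality constraint the factor $1-\delta$ can be removed, so Lemma~\ref{lem:potential} also recovers the ratio of \cite{tang2022partial}. Start from $\tau_0=1$. While $\tau>0$, the remaining budget is a positive multiple of the common cost, so every item fits. All $a_e$ are equal, so (\ref{eq:tau}) shows that $g=\tau$ satisfies (\ref{eq:cond}). The resulting ratio is exactly $\rho_m$.

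Our last result shows that some loss is unavoidable when costs are large.

\begin{theorem}\label{thm:knaphard}
Fix $m\in[0,1]$ and a constant $\rho>\rho_m/(1+\rho_m)$. For adaptive submodular and $m$-adaptive monotone functions under a knapsack constraint, it is NP-hard to approximate $\OPT$ within the factor $\rho$. No randomized polynomial-time policy has ratio $\rho$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{theorem}
\emph{Proof:} Take a small rational $\epsilon>0$ and the instance $(E,f,k)$ of Theorem~\ref{thm:card}, built from $(W,\mathcal S,\ell)$. Independently of $\Phi$, draw a bit $\omega$ with $\Pr[\omega=1]=\epsilon$. Give the elements of $W$ uniformly random bits subject to their XOR being $\omega$. The new instance has budget $k+1/2$ and three kinds of items.
\begin{itemize}
\item Each item of $E$ costs $1$. It shows its old state and $\omega$.
\item Each set of $\mathcal S$ gives a \emph{test} of cost $1/(2\ell)$, which shows the bits of its elements.
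\item One item $e^\circ$ costs $k$ and shows nothing.
\end{itemize}
The utility of a set $S$ is
\[
\rho_m\mathbf 1[e^\circ\in S]+\frac1\epsilon\cdot
\begin{cases}f(S\cap E,\Phi)&\text{if }\omega=1,\\ \max_{e\in S\cap E}\Delta(e\mid\emptyset)&\text{if }\omega=0,\end{cases}
\]
where $\Delta$ refers to $f$ and the empty maximum is $0$.

The tests and $e^\circ$ have constant marginal utilities. Before any item of $E$ is selected, each $e\in E$ has marginal utility $\Delta(e\mid\emptyset)/\epsilon$ under either value of $\omega$. Afterwards $\omega$ is known, and in both branches the marginal utilities only decrease from that value. So the new utility is adaptive submodular. Once all the bits are fixed, any policy acts on $E$ as a policy for the old instance, and every term other than $f$ is nonnegative and monotone. So the new utility is $m$-adaptive monotone.

In the YES case, $\ell$ tests reveal $\omega$ at cost $1/2$. Then select $e^\circ$ if $\omega=0$, and run the old optimal policy if $\omega=1$. The expected utility is at least $(1-\epsilon)(1+\rho_m)$.

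In the NO case, fix a deterministic feasible policy and let $B$ be the event that it selects $e^\circ$. On $B$ it selects no item of $E$ and at most $\ell$ tests. So $B$ is decided by the outcomes of at most $\ell$ tests. These tests miss an element of $W$, so $B$ is independent of $(\omega,\Phi)$. Given $B$, the expected utility is at most $\rho_m+\epsilon$, because $f(\emptyset,\cdot)\le\epsilon$. Given its complement, at most $k$ items of $E$ are selected. The branch $\omega=1$ then contributes at most $\rho_m+\epsilon$, and the branch $\omega=0$ at most $\epsilon^2/\epsilon$. Hence the optimum is at most $\rho_m+2\epsilon$.

For small $\epsilon$ this gap proves the first claim. The second follows by simulation, as in Theorem~\ref{thm:card}. $\Box$

\section{Conclusion}
For every adaptive monotonicity ratio $m$, the value $m(1-1/\eu)+(1-m)/\eu$ is the approximation threshold under a cardinality constraint, and also under a knapsack constraint in the limit of small costs. For arbitrary costs the threshold lies between $\frac13(1-\frac{1-m}{\eu})$ and $\rho_m/(1+\rho_m)$, and we have not determined it as a function of $m$. For $m<1$ our hard instances use correlated states, so they do not rule out better ratios for independent states.

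\end{document}
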